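# Sharp Conditions for Efficient Maximum Approximated Likelihood Inference for Tukey's $g$-and-$h$ Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu & Genton (2015) approximated the likelihood of Tukey's $g$-and-$h$ distribution by linear interpolation on $K_n$ knots. They proved that the resulting estimator is efficient under five regularity conditions, which require $K_n\gg n^{1/2}\log n$. We replace these conditions by two explicit requirements on the knots, and prove that they are necessary and sufficient at every parameter value, including the boundary $h=0$. The exact threshold is $K_n\gg n^{1/4}(\log n)^{1/2}$. At the threshold the estimator has an explicit bias that never vanishes. Our expansion is locally uniform and yields the local powers of the approximated likelihood ratio tests. We also show that a closed-form one-step estimator, built on the same type of grid, is efficient however slowly $K_n$ grows. It provides confidence intervals that are valid whether or not $h=0$.

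**Some key words:** Approximated likelihood ratio test; Boundary parameter; Interpolation bias; One-step estimator; Tukey's $g$-and-$h$ distribution.

**Short title:** Sharp conditions for $g$-and-$h$ inference

## 1 Introduction

Skewness and heavy tails are often modeled by transforming a normal variable. In the $g$-and-$h$ family of Tukey (1977), one observes $Y=Q_\theta(Z)$, where $Z\sim N(0,1)$ and
$$Q_\theta(z)=\xi+\omega\tau_{g,h}(z),\qquad \tau_{g,h}(z)=e^{hz^2/2}\int_0^z e^{gx}\,dx. \tag{1}$$
The parameter $\theta=(\xi,\omega,g,h)^T$ lies in $\Omega=\mathbb R\times(0,\infty)\times\mathbb R\times[0,\infty)$. Because $Q_\theta$ has no explicit inverse, estimation has relied on quantiles (Hoaglin, 1985; Xu et al., 2014), L-moments (Peters et al., 2016), simulation (Bee & Trapin, 2016) or numerical inversion (Rayner & MacGillivray, 2002).

Xu & Genton (2015) proposed to invert a piecewise linear interpolant of $Q_\theta$ instead. Their main theorem states that the maximum approximated likelihood estimator (MALE) has the efficient limiting distribution, provided that their Conditions 1–5 hold. Two questions remain. The first is how many knots are really needed. The second is whether the conclusion holds for every member of the family, since the conditions are assumed rather than verified. This is delicate when $h=0$ and $g\ne0$, where the support is a half-line that moves with $\theta$. Indeed, Bee et al. (2021) calibrate their test of $h=0$ by simulation.

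General results on approximate likelihoods do not settle these questions. Ogden (2017) and Griebel et al. (2019) give sufficient conditions for a criterion that is at least twice differentiable, with a normal limit. The interpolated criterion has kinks. Moreover, with knot spacing $\delta_n$, the error in an individual score is of order $\delta_n$, so worst-case bounds require $\delta_n=o(n^{-1/2})$.

In this paper we answer both questions. The score errors oscillate within each cell and average to order $\delta_n^2$, and a scaling identity of the family shows that the coefficient of $\delta_n^2$ is never zero. This gives necessary and sufficient conditions for efficiency, with no regularity assumptions. We then remove the rate requirement on $K_n$ altogether by means of a one-step estimator. We also obtain local powers, and confidence intervals that do not require knowing whether $h=0$. Xu & Genton (2015) left both problems open.

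Several ingredients are due to others. Bias expansions for approximate estimators are developed by Kristensen & Salanié (2017), and terms of the form $\delta^2/12$ are classical for grouped data (Lindley, 1950). The passage from a quadratic expansion to a boundary limit follows Chernoff (1954) and Self & Liang (1987). Our global argument uses likelihood ratio bounds in the manner of Wong & Shen (1995). The one-step estimator combines the scoring step of Le Cam (1956) with random cells (Moore, 1971), and the use of an unconstrained step near a boundary is due to Ketz (2018). That efficiency can be recovered from many quantile statistics is known for regular models (Chernoff et al., 1967; Alvarez et al., 2022). To our knowledge, the theorems below for the $g$-and-$h$ family are new.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All three theorems are proved in the Appendix.

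## 2 Parameter Estimation

### 2.1 Existing approaches

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. A prime on a function denotes differentiation in $z$, and a dot denotes differentiation in $\theta$ at fixed $z$. Put $z_\theta=Q_\theta^{-1}$ and $\varphi_\theta=\log\phi-\log Q_\theta'$. The density of $Y$ is $f_\theta(y)=\exp[\varphi_\theta\{z_\theta(y)\}]$ on the range of $Q_\theta$, and zero elsewhere. We write $F_\theta$ for its distribution function and $L_n$ for the log-likelihood of a sample $y_1,\dots,y_n$.

Take equally spaced knots $-b_n=\mathsf Z_1<\dots<\mathsf Z_{K_n}=b_n$, with spacing $\delta_n=2b_n/(K_n-1)$, and let $\mathsf Y_{k,\theta}=Q_\theta(\mathsf Z_k)$. For $\mathsf Y_{k,\theta}\le y\le \mathsf Y_{k+1,\theta}$, define
$$\tilde z_\theta(y)=\mathsf Z_k+\delta_n\frac{y-\mathsf Y_{k,\theta}}{\mathsf Y_{k+1,\theta}-\mathsf Y_{k,\theta}},\qquad \tilde\psi_\theta(y)=\varphi_\theta\{\tilde z_\theta(y)\}.$$
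The approximated log-likelihood of Xu & Genton (2015) is $\tilde L_n(\theta)=\sum_i\tilde\psi_\theta(y_i)$ if all observations lie in $[\mathsf Y_{1,\theta},\mathsf Y_{K_n,\theta}]$, and $-\infty$ otherwise.

We also need a letter-value estimator (Hoaglin, 1985). The four quantiles $q_j=Q_\theta(j)$, $j=-1,0,1,2$, determine $\theta$ through
$$\xi=q_0,\quad g=\log\frac{q_1-q_0}{q_0-q_{-1}},\quad h=\frac23\log\frac{q_2-q_0}{(1+e^g)(q_1-q_0)},\quad \omega=\frac{q_1-q_0}{\tau_{g,h}(1)}. \tag{2}$$
This map is smooth on the convex set of increasing quadruples. Let $\bar\theta_n$ be obtained by inserting the sample quantiles of orders $\Phi(j)$ and replacing $h$ by its positive part. Since these are images under $Q_\theta$ of normal sample quantiles, $\bar\theta_n$ is $\sqrt n$-consistent along every convergent sequence of true parameters in $\Omega$.

### 2.2 A representation of the score and the bias

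Define
$$v_\theta=\frac{\dot Q_\theta}{Q_\theta'},\qquad \kappa_\theta=\frac{Q_\theta''}{Q_\theta'},\qquad s_\theta=zv_\theta-v_\theta',\qquad r_\theta=\kappa_\theta(z+\kappa_\theta).$$
All four functions are explicit. The score at $y$ is $s_\theta\{z_\theta(y)\}$, so the Fisher information is $I(\theta)=E\{s_\theta(Z)s_\theta(Z)^T\}$. The interpolation bias will be described by
$$\beta(\theta)=E\{\dot r_\theta(Z)-r_\theta(Z)s_\theta(Z)\},\qquad B(\theta)=\tfrac1{12}I(\theta)^{-1}\beta(\theta). \tag{3}$$

### 2.3 Maximum approximated likelihood estimator

The domain of maximization has to be restricted, because $\sup_\Omega\tilde L_n=+\infty$ for every sample and every grid. To see this, let $a$ be the smallest positive knot and let $R>\max_i|y_i|$. Take $\xi=g=0$ and $\omega=Ra^{-1}e^{-ha^2/2}$. Then $\tilde z_i=\tilde z_\theta(y_i)=ay_i/R$ does not depend on $h$, and
$$\tilde\psi_\theta(y_i)=h(a^2-\tilde z_i^2)/2-\log(1+h\tilde z_i^2)+O(1)\to\infty\quad\text{as }h\to\infty.$$

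The theorem of Xu & Genton (2015) must therefore be read as a statement about a consistent sequence of local maximizers, which is what its proof provides. We prove a global statement. Fix $M>0$, and let $\hat\theta_{male,n}$ be any measurable maximizer of $\tilde L_n$ over
$$\Theta=\mathbb R\times(0,\infty)\times[-M,M]\times[0,M].$$

### 2.4 A one-step estimator based on bin counts

Set $\mathsf Z_0=\mathsf Y_{0,\theta}=-\infty$ and $\mathsf Z_{K_n+1}=\mathsf Y_{K_n+1,\theta}=\infty$. For $0\le k\le K_n$, let $N_k(\theta)$ be the number of observations in $(\mathsf Y_{k,\theta},\mathsf Y_{k+1,\theta}]$, and put
$$p_k=\Phi(\mathsf Z_{k+1})-\Phi(\mathsf Z_k),\qquad \bar s_k(\theta)=\frac{(\phi v_\theta)(\mathsf Z_k)-(\phi v_\theta)(\mathsf Z_{k+1})}{p_k},\qquad J_n(\theta)=\sum_kp_k\bar s_k(\theta)\bar s_k(\theta)^T,$$
where $\phi v_\theta$ is zero at $\pm\infty$. Define
$$\theta_n^*=\bar\theta_n+J_n(\bar\theta_n)^{-1}\,\frac1n\sum_{k=0}^{K_n}N_k(\bar\theta_n)\bar s_k(\bar\theta_n). \tag{4}$$
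This needs one binning of the data, and no inversion of $Q_\theta$ or optimization.

The last coordinate of $\theta_n^*$ may be negative. With $J_n^{jl}$ the entries of $J_n(\bar\theta_n)^{-1}$, we therefore also define $\hat\theta_{os,n}$ to have coordinates $\theta^*_{n,j}-(J_n^{j4}/J_n^{44})\min(\theta^*_{n,4},0)$.

## 3 Statistical Inference

### 3.1 Asymptotic properties of $\hat\theta_{male,n}$

Fix $\theta_0=(\xi_0,\omega_0,g_0,h_0)^T\in\Omega$. Write $I=I(\theta_0)$ and $B=B(\theta_0)$, let $I^{jl}$ be the entries of $I^{-1}$, and let $\mathbf Z\sim N_4(0,I^{-1})$. The projection onto $\mathcal H=\{x:x_4\ge0\}$ in the norm $\|x\|=(x^TIx)^{1/2}$ is
$$(\Pi x)_j=x_j-(I^{j4}/I^{44})\min(x_4,0).$$
Let $\Pi_0$ be the identity if $h_0>0$, and $\Pi$ if $h_0=0$. The efficient limit in Theorem 1 of Xu & Genton (2015) is the law of $\Pi_0\mathbf Z$.

When the true parameter is $\theta_n$, we write $y_i=Q_{\theta_n}(X_i)$ with $X_i$ independent $N(0,1)$, and put $\mathbf Z_n=I^{-1}n^{-1/2}\sum_is_{\theta_n}(X_i)$. If $\theta_n\to\theta_0$, then $\mathbf Z_n\to\mathbf Z$ in distribution.

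**Theorem 1** (Asymptotic Distribution). *Let $\max(|g_0|,h_0)<M$ and $\delta_n\to0$. Then $\hat\theta_{male,n}$ exists with probability tending to one, $B\neq0$, and the following statements hold.*

*(a) Under $\theta_0$, $\sqrt n(\hat\theta_{male,n}-\theta_0)\to\Pi_0\mathbf Z$ in distribution if and only if*
$$n\bar\Phi(b_n)\to0\qquad\text{and}\qquad n^{1/4}\delta_n\to0. \tag{5}$$

*(b) Under $\theta_0$, the MALE is $\sqrt n$-consistent if and only if $n\bar\Phi(b_n)\to0$ and $n^{1/4}\delta_n=O(1)$. If in addition $\sqrt n\,\delta_n^2\to\lambda$, then $\sqrt n(\hat\theta_{male,n}-\theta_0)\to\Pi_0(\mathbf Z+\lambda B)$ in distribution.*

*(c) Suppose that $n\bar\Phi(b_n)\to0$ and $\delta_n=O(n^{-\gamma})$ for some $\gamma>0$. Along every sequence of true parameters $\theta_n\to\theta_0$ in $\Omega$,*
$$\hat\theta_{male,n}=\Pi\big(\theta_n+n^{-1/2}\mathbf Z_n+\delta_n^2B\big)+o_p(n^{-1/2}+\delta_n^2).$$

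The first requirement in (5) forces $b_n\ge\{1+o(1)\}\sqrt{2\log n}$, and it holds for $b_n=\sqrt{2\log n}$. Hence some choice of $b_n$ satisfies (5) exactly when
$$K_n\big/\big(n^{1/4}\sqrt{\log n}\big)\to\infty.$$
For comparison, Condition 1 of Xu & Genton (2015) entails $n\bar\Phi(b_n)\to0$. Their Condition 5 includes $\sqrt n\,b_nK_n^{-1}\sup_{|z|\le b_n}|\varphi_{\theta_0}'(z)|\to0$, and by (A.1) below this supremum is at least of order $b_n$. Their conditions thus imply (5) and require $K_n\gg\sqrt n\log n$, which is the square of the true threshold.

No prior bound on $(g_0,h_0)$ is needed in practice. One may take $M=1+\lceil\max(|\bar g_n|,\bar h_n)\rceil$, computed from $\bar\theta_n$. With probability tending to one this equals one of two fixed admissible values, and the proofs apply to both.

### 3.2 Size and local power of the approximated likelihood ratio tests

Let $V_1,V_2,V_3$ be the subspaces $\{g=0\}$, $\{h=0\}$ and $\{g=h=0\}$. The statistic for testing $\theta\in V_j$ is $D_n^{(j)}=2(\sup_\Theta\tilde L_n-\sup_{\Theta\cap V_j}\tilde L_n)$.

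**Theorem 2** (Approximated Likelihood Ratio Tests). *Let $\max(|g_0|,h_0)<M$, $n\bar\Phi(b_n)\to0$ and $\sqrt n\,\delta_n^2\to\lambda<\infty$. Let the true parameter be $\theta_n=\theta_0+d/\sqrt n\in\Omega$. Take independent variables*
$$T_g\sim N\big(d_3/\sqrt{I^{33}},\,1\big),\qquad T_h\sim N\big((d_4+\lambda B_4)/\sqrt{I^{44}},\,1\big).$$
*Then, in distribution,*

1. *$D_n^{(1)}\to T_g^2$ if $g_0=0$;*
2. *$D_n^{(2)}\to\max(T_h,0)^2$ if $h_0=0$;*
3. *$D_n^{(3)}\to T_g^2+\max(T_h,0)^2$ if $g_0=h_0=0$.*

The case $d=0$, $\lambda=0$ gives Theorem 2 of Xu & Genton (2015) under (5) alone.

For normal data everything is explicit. The score is $(z/\omega_0,\ (z^2-1)/\omega_0,\ z^3/2-z,\ (z^4-3z^2)/2)^T$ and $\beta=(0,0,0,3)^T$. Hence
$$I^{33}=2/3,\qquad I^{44}=1/6,\qquad B=(0,\,-\omega_0/16,\,0,\,1/24)^T.$$
Interpolation therefore creates spurious heavy tails. The test of $h=0$ at nominal level $\alpha<1/2$ has limiting size $\bar\Phi\{\Phi^{-1}(1-\alpha)-\lambda/\sqrt{96}\}$, which exceeds $\alpha$ whenever $\lambda>0$.

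### 3.3 Efficiency with arbitrarily few knots

The barrier in Theorem 1 comes from the bias of the interpolated score. Grouping on the same grid loses little information and creates no such bias.

**Theorem 3** (One-Step Estimator). *Let $\delta_n\to0$, $b_n\to\infty$ and $b_n=o(\log n)$. For every $\theta_0\in\Omega$ and every sequence of true parameters $\theta_n\to\theta_0$ in $\Omega$,*
$$\sqrt n(\theta_n^*-\theta_n)=\mathbf Z_n+o_p(1),\qquad J_n(\bar\theta_n)\to I\ \text{ in probability}.$$
*In particular, $\sqrt n(\hat\theta_{os,n}-\theta_0)\to\Pi_0\mathbf Z$ in distribution under $\theta_0$. For each $j$, the coverage probability of the interval*
$$\theta^*_{n,j}\pm\Phi^{-1}(1-\alpha/2)\,(J_n^{jj}/n)^{1/2}$$
*tends to $1-\alpha$ uniformly on compact subsets of $\Omega$, including those that meet $\{h=0\}$.*

Any sequence $K_n\to\infty$ is allowed, because one can take $b_n=\min(\sqrt{K_n},\sqrt{\log n})$.

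## 4 Conclusion

For equally spaced knots with vanishing spacing, (5) characterizes the efficiency of the MALE at every member of the $g$-and-$h$ family. The one-step estimator (4) reaches the same limit with any diverging number of knots, and it gives locally uniform confidence intervals. Our results are first-order asymptotic statements. They do not address unequally spaced knots, or the slow approach to the boundary limits that Xu & Genton (2015) observed in simulations.

## Appendix: Technical Proofs

Throughout, $\theta_n\to\theta_0$ is the true parameter, $P$ is the law of $y_1$, $\mathbb P_n$ is the empirical measure, and $\delta=\delta_n\le1$. We write $\mathcal K$ for a compact box in $\Omega$. The constant $C$ may change from line to line and may depend on $\mathcal K$, but not on $n$ or the knots. The symbol $m_n$ denotes any quantity of the form $Ce^{C\sqrt{\log n}}$, so that $m_n=n^{o(1)}$. Put
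$$\epsilon_n=n^{-1/2}+\delta^2,\qquad \mathcal N_n(c)=\{\theta\in\Omega:|\theta-\theta_n|\le n^{-c}\}.$$

Call a smooth function of $(\theta,z)$ *moderate* if it and each of its partial derivatives obey a bound $Ce^{C|z|}$ on $\mathcal K\times\mathbb R$, for every $\mathcal K$. Sums, products and derivatives of moderate functions are moderate.

**Lemma A.1.** *(i) The functions $\varphi,v,\kappa,s,r$ are moderate, and on $\mathcal K$,*
$$-C(1+z^2)\le\varphi_\theta(z)\le C-z^2/4. \tag{A.1}$$

*(ii) At $z=z_\theta(y)$ we have $\nabla_\theta z_\theta(y)=-v_\theta$, $\nabla_\theta\log f_\theta(y)=s_\theta$ and $\nabla^2_\theta\log f_\theta(y)=\Lambda_\theta:=\dot s_\theta-s_\theta'v_\theta^T$. Moreover $Es_\theta(Z)=0$ and $E\Lambda_\theta(Z)=-I(\theta)$, and $I(\theta)$ is continuous and positive definite on $\Omega$.*

*(iii) For $\theta,\vartheta\in\mathcal K$ and all $y,z$,*
$$|f_\theta(y)-f_\vartheta(y)|\le C|\theta-\vartheta|,\qquad |\theta-\vartheta|\le C\|F_\theta-F_\vartheta\|_\infty, \tag{A.2}$$
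$$|F_\vartheta\{Q_\theta(z)\}-\Phi(z)-\phi(z)v_\theta(z)^T(\theta-\vartheta)|\le C|\theta-\vartheta|^2. \tag{A.3}$$

*Proof.* (i) We have $Q_\theta'=\omega e^{hz^2/2}A$, where $A=e^{gz}+hz\tau_{g,0}(z)\ge e^{gz}$. Hence $A$, $1/A$ and $\log A$ are moderate, and $|\log A|\le C(1+|z|)$. The function $e^{-hz^2/2}$ is moderate because $h\ge0$. The claims follow from
$$\varphi_\theta=-\log(\sqrt{2\pi}\,\omega)-\tfrac{1+h}2z^2-\log A,\qquad \kappa_\theta=hz+A'/A,$$
$$v_\theta=A^{-1}\big(e^{-hz^2/2}/\omega,\ \tau_{g,0}/\omega,\ \partial_g\tau_{g,0},\ z^2\tau_{g,0}/2\big)^T.$$

(ii) Implicit differentiation gives the first formula. Since $\dot\varphi=-(v'+\kappa v)$ and $\varphi'=-(z+\kappa)$, the score is $\dot\varphi-\varphi'v=s$. Differentiating once more gives $\Lambda$. The identity $s\phi=-(v\phi)'$ gives $Es=0$, hence $E\dot s=0$, and integration by parts gives $E(s'v^T)=E(ss^T)$. Continuity follows by dominated convergence. If $x^Ts\equiv0$, then $\phi\,x^Tv$ is constant and hence zero, so $x^T\dot Q\equiv0$. The chain rule applied to (2) then gives $x=0$.

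(iii) Where $h>0$, the range of $Q_\theta$ is $\mathbb R$. There $\nabla_\theta f_\theta=se^{\varphi}$, $\nabla_\theta F_\theta=-\phi v$ and $\nabla_\theta^2F_\theta$ are bounded uniformly over $\mathcal K$, by (i). This proves (A.3) and the first bound in (A.2) when both parameters have $h>0$.

Now let $h\downarrow0$. If $y$ lies in the limiting range, then $z_\theta(y)$ converges. Otherwise $|z_\theta(y)|\to\infty$, and $f_\theta(y)\to0$ by (A.1). So $f_\theta(y)$ converges to its value at $h=0$, and $F_\theta$ converges uniformly by Scheffé's lemma. Both bounds therefore extend to $h=0$.

Finally, let $\eta=\|F_\theta-F_\vartheta\|_\infty$ be small. For $j=-1,0,1,2$ we have $Q_\theta(j)=Q_\vartheta(x_j)$ with $|x_j-j|\le C\eta$. Hence $|Q_\theta(j)-Q_\vartheta(j)|\le C\eta$, and (2) gives $|\theta-\vartheta|\le C\eta$. For $\eta$ bounded away from zero the bound holds because $\mathcal K$ is bounded. ∎

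**Lemma A.2.** *For every $\theta\in\Omega$ there is a vector $\mathbf e$ with $\mathbf e_4\ge0$ and $\mathbf e^T\beta(\theta)>0$.*

*Proof.* The family is closed under rescaling of the normal variable:
$$Q_{(\xi,\sigma\omega,\sigma g,\sigma^2h)}(z)=Q_\theta(\sigma z).$$
Differentiate at $\sigma=1$ and put $\mathbf e=(0,\omega,g,2h)^T$. This gives $\mathbf e^Tv=z$, $\mathbf e^Ts=z^2-1$ and $\mathbf e^T\dot\kappa=\kappa+z\kappa'$. Therefore
$$\mathbf e^T\dot r=(z+2\kappa)(\kappa+z\kappa')=zr'+2\kappa^2.$$
Integration by parts gives $E\{(Z^2-1)r(Z)\}=E\{Zr'(Z)\}$, so
$$\mathbf e^T\beta(\theta)=2E\{\kappa_\theta(Z)^2\}.$$
This is positive unless $Q_\theta$ is affine, that is, unless $g=h=0$. In that case $r\equiv0$ and $\dot r=(0,0,z,3z^2)^T$. Then $\beta=(0,0,0,3)^T$, and we take $\mathbf e=(0,0,0,1)^T$. ∎

For $|z|\le b_n$, define the interpolation error $R_\theta(z)=\tilde\psi_\theta\{Q_\theta(z)\}-\varphi_\theta(z)$. It is continuous and vanishes at the knots. Away from the knots, the gradient of $\tilde\psi_\theta(y)-\log f_\theta(y)$ is $G_\theta\{z_\theta(y)\}$, where
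$$G_\theta=\dot R_\theta-R_\theta'v_\theta.$$
At a knot we define $G_\theta$ by a one-sided limit.

**Lemma A.3.** *Let $\theta\in\mathcal K$ and $z=\mathsf Z_k+t\delta$, with $1\le k<K_n$ and $0<t<1$. Then*
$$\big|R_\theta-\tfrac12\delta^2t(1-t)r_\theta\big|+\big|\dot R_\theta-\tfrac12\delta^2t(1-t)\dot r_\theta\big|\le C\delta^3e^{C|z|},$$
$$|G_\theta|\le C\delta e^{C|z|},\qquad |G_\theta'|+|\dot G_\theta|\le Ce^{C|z|}.$$

*Proof.* Put $\rho(x)=Q_\theta'(z+x)/Q_\theta'(z)=e^{hzx+hx^2/2}A(z+x)/A(z)$. Then $\tilde z_\theta\{Q_\theta(z)\}=z+\delta\eta$, where
$$\eta=\frac{\int_0^t\rho\{\delta(x-t)\}\,dx}{\int_0^1\rho\{\delta(x-t)\}\,dx}-t\in[-1,1].$$
Regard $\theta,z,t,\delta$ as independent variables, with $t,\delta\in[0,1]$. For $|x|\le1$, both $\rho$ and $1/\rho$ have all derivatives bounded by $Ce^{C|z|}$. The same is then true of $\eta$, and of $R=\varphi_\theta(z+\delta\eta)-\varphi_\theta(z)$.

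Since $\rho(x)=1+\kappa x+O(x^2)$, we have $\eta=-\tfrac12\delta\kappa\,t(1-t)+O(\delta^2)$. Recall that $\varphi'=-(z+\kappa)$. Taylor's formula in $\delta$, with integral remainder, gives
$$R=\tfrac12\delta^2t(1-t)r_\theta(z)+\delta^3\mathcal E(\theta,z,t,\delta),$$
where every derivative of $\mathcal E$ is bounded by $Ce^{C|z|}$. Within a cell, the total derivative in $z$ is $\partial_z+\delta^{-1}\partial_t$. All the bounds follow. ∎

**Lemma A.4.** *Fix $c>0$ and let $n$ be large. If $\theta\in\mathcal N_n(c)$, $|x|\le3\sqrt{\log n}$ and $y=Q_{\theta_n}(x)$, then $y$ lies in the range of $Q_\theta$, and*
$$|z_\theta(y)-x|+|\log f_\theta(y)-\log f_{\theta_n}(y)|\le Ce^{C|x|}|\theta-\theta_n|\le m_nn^{-c}<1/\log n.$$

*Proof.* Put $u=\theta-\theta_n$, and solve $dz/dw=-u^Tv_{\theta_n+wu}(z)$ with $z(0)=x$. As long as $|z-x|\le1$, the speed is at most $Ce^{C|x|}|u|=o(1)$. So the solution exists for $0\le w\le1$. Along it, $Q_{\theta_n+wu}\{z(w)\}$ is constant, and the log-density has derivative $u^Ts$. ∎

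The normal hazard rate at $x$ is at most $1+|x|$. Hence
$$\bar\Phi(x\pm1/\log n)/\bar\Phi(x)\to1\quad\text{uniformly for }0\le x\le2\sqrt{\log n}. \tag{A.4}$$

**Lemma A.5.** *Let $n\bar\Phi(b_n)\to0$, $\delta\to0$ and $c>0$. Put $\Delta_n=n^{-1/2}\mathbf Z_n+\delta^2B$. Uniformly over $\theta_n+u\in\mathcal N_n(c)$,*
$$n^{-1}\{\tilde L_n(\theta_n+u)-\tilde L_n(\theta_n)\}=u^TI\Delta_n-\tfrac12u^TIu+o_p(1)(\epsilon_n|u|+|u|^2). \tag{A.5}$$

*Proof.* Let $a_n=\min(b_n,2\sqrt{\log n})-1/\log n$ and $\mathcal Y_n=Q_{\theta_n}([-a_n,a_n])$. By (A.4), all observations lie in $\mathcal Y_n$ with probability tending to one, and we work on this event. By Lemma A.4, $|z_\theta(y)|\le\min(b_n,2\sqrt{\log n})$ for $y\in\mathcal Y_n$ and $\theta\in\mathcal N_n(c)$. In particular, $\tilde L_n$ is finite on $\mathcal N_n(c)$.

*Step 1: the exact likelihood.* By Lemmas A.1 and A.4, uniformly on $\mathcal N_n(c)$,
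$$n^{-1}\nabla^2L_n(\theta)=n^{-1}\sum_i\Lambda_{\theta_n}(X_i)+O(m_nn^{-c})=-I+o_p(1).$$
So (A.5) holds for $L_n$, with $n^{-1/2}\mathbf Z_n$ in place of $\Delta_n$.

Put $\Gamma_\theta(y)=G_\theta\{z_\theta(y)\}1(y\in\mathcal Y_n)$. Almost surely no $X_i$ is a knot. The analytic function $w\mapsto z_{\theta_n+wu}(y_i)$ then meets the knots only finitely often on $[0,1]$. Hence the increment of $n^{-1}(\tilde L_n-L_n)$ from $\theta_n$ to $\theta_n+u$ equals $\int_0^1u^T\mathbb P_n\Gamma_{\theta_n+wu}\,dw$. It remains to prove that, uniformly on $\mathcal N_n(c)$,
$$\mathbb P_n\Gamma_\theta=\delta^2\beta(\theta_0)/12+o_p(\epsilon_n+|\theta-\theta_n|). \tag{A.6}$$

*Step 2: the fluctuation.* Lemma A.3 gives $|\Gamma_\theta|\le m_n\delta$. If $\delta\le1/n$, then $|(\mathbb P_n-P)\Gamma_\theta|\le m_n/n$.

Suppose that $\delta>1/n$. Take an $n^{-3}$-net of $\mathcal N_n(c)$ with $O(n^{12})$ points, and let $\vartheta$ be a net point nearest to $\theta$. On $\mathcal Y_n$, moving from $\vartheta$ to $\theta$ changes $z_\theta(y)$ by at most $m_nn^{-3}$. Let $S_\vartheta$ be the set of $y\in\mathcal Y_n$ for which $z_\vartheta(y)$ is within this distance of a knot. Outside $S_\vartheta$ no knot is crossed, so Lemma A.3 gives
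$$|\Gamma_\theta-\Gamma_\vartheta|\le m_nn^{-3}+m_n\delta\,1_{S_\vartheta}.$$
By Lemma A.4, $f_{\theta_n}\le2f_\vartheta$ on $\mathcal Y_n$. Hence $P(S_\vartheta)\le m_nn^{-3}/\delta\le m_nn^{-2}$.

Hoeffding's inequality and a union bound over the net give
$$\max_\vartheta|(\mathbb P_n-P)\Gamma_\vartheta|=O_p(m_n\delta n^{-1/2}),\qquad \max_\vartheta\mathbb P_n(S_\vartheta)=O_p(m_nn^{-1/2}).$$
Since $\delta n^{-1/4}\le\epsilon_n$, in both cases
$$\sup_\theta|(\mathbb P_n-P)\Gamma_\theta|=O_p\{m_n(\delta n^{-1/2}+n^{-1})\}=o_p(\epsilon_n).$$

*Step 3: the mean.* Let $[z_-,z_+]=z_\theta(\mathcal Y_n)$. Its endpoints tend to $\mp\infty$ uniformly in $\theta$. By Lemma A.4, $f_{\theta_n}/f_\theta=1+O(e^{C|z|}|\theta-\theta_n|)$ on $\mathcal Y_n$, where $z=z_\theta(y)$. Therefore
$$P\Gamma_\theta=\int_{z_-}^{z_+}G_\theta\,\phi\,dz+O(\delta|\theta-\theta_n|).$$
The function $R_\theta$ is continuous and piecewise smooth, and $(v\phi)'=-s\phi$. Integration by parts and Lemma A.3 give
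$$\int_{z_-}^{z_+}G_\theta\phi=\int_{z_-}^{z_+}(\dot R_\theta-R_\theta s_\theta)\phi-\big[R_\theta v_\theta\phi\big]_{z_-}^{z_+}=\frac{\delta^2}2\int_{z_-}^{z_+}t(1-t)(\dot r_\theta-r_\theta s_\theta)\phi+o(\delta^2).$$
As a function of $z$, $t(1-t)-1/6$ integrates to zero over each cell, so it has an antiderivative bounded by $\delta$. A second integration by parts shows that the last integral is $\beta(\theta)/6+o(1)$, uniformly in $\theta$. Since $\beta$ is continuous, (A.6) follows. ∎

**Lemma A.6.** *Let $\max(|g_0|,h_0)<M$.*

*(i) There are events of probability tending to one on which, for each $C_0$, the set $\{\theta\in\Theta:\tilde L_n(\theta)\ge-C_0n\}$ lies in a nonrandom compact box depending on $C_0$ but not on $n$. On these events $\tilde L_n$ attains its maximum over $\Theta$ and over each $\Theta\cap V_j$.*

*(ii) Let $n\bar\Phi(b_n)\to0$ and $\delta=O(n^{-\gamma})$, with $0<\gamma\le1/4$. There is $c\in(0,\gamma)$ such that, with probability tending to one, every $\theta\in\Theta$ with $\tilde L_n(\theta)\ge\tilde L_n(\theta_n)-n^{1-\gamma}$ lies in $\mathcal N_n(c)$.*

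*Proof.* (i) Let $\theta\in\Theta$, $y\in[\mathsf Y_{1,\theta},\mathsf Y_{K_n,\theta}]$ and $z=z_\theta(y)$. Since $|\tilde z_\theta(y)-z|\le1$, with $C$ depending only on $M$,
$$\tilde\psi_\theta(y)\le-\log\omega-\tfrac{1+h}2z^2+C(1+|z|),\qquad \log(1+|y-\xi|/\omega)\le\tfrac h2z^2+C(1+|z|).$$
With $\nu=1/(2M)$, these two bounds yield
$$\tilde\psi_\theta(y)\le C+\nu\log\omega-(1+\nu)\log(\omega+|y-\xi|). \tag{A.7}$$

The densities $f_{\theta_n}$ are uniformly bounded and tight. By the Glivenko–Cantelli theorem there are $\eta,y_0>0$ such that two properties hold with probability tending to one. First, every interval of length $2\eta$ contains at most a fraction $\nu/(2+2\nu)$ of the data. Second, $[-y_0,y_0]$ contains at least half of the data.

The first property and (A.7) give
$$n^{-1}\tilde L_n(\theta)\le C+\tfrac\nu2\log\omega-(1+\tfrac\nu2)\log(\omega+\eta),$$
which tends to $-\infty$ as $\omega\to0$ or $\omega\to\infty$. For $\omega$ in a compact subset of $(0,\infty)$, the second property and (A.7) give a bound that tends to $-\infty$ as $|\xi|\to\infty$. This proves the first claim. The maxima are attained because $\tilde L_n$ is upper semicontinuous and is finite for large $\omega$.

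(ii) Put $\eta=n^{-\gamma}$. By Lemma A.3, $\tilde L_n(\theta_n)=L_n(\theta_n)+O_p(n\delta^2)$, and by (A.1), $L_n(\theta_n)\ge-Cn$ with probability tending to one. By (i) we may therefore restrict $\theta$ to a fixed box $\mathcal K$. Take an $\eta$-net of $\mathcal K$ with $O(\eta^{-4})$ points, and let $\vartheta$ be a net point nearest to $\theta$. The function $e^{\varphi_\theta(z)}$ is uniformly Lipschitz in $z$, so (A.2) gives
$$e^{\tilde\psi_\theta(y)}\le f_\theta(y)+C\delta\le f_\vartheta(y)+C\eta.$$
Outside an event of vanishing probability, the inequality in (ii) thus implies
$$\prod_i\frac{f_\vartheta(y_i)+C\eta}{f_{\theta_n}(y_i)}\ge e^{-2n\eta}. \tag{A.8}$$

By (A.1), we can choose $a\in(0,1/2]$ such that $Pf_{\theta_n}^{-a}\le C$. Let $H^2=\int(\sqrt{f_\vartheta}-\sqrt{f_{\theta_n}})^2$. Then $H\ge\|F_\vartheta-F_{\theta_n}\|_\infty\ge|\vartheta-\theta_n|/C$ by (A.2). Subadditivity of $x^a$ and Jensen's inequality give
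$$P\Big(\frac{f_\vartheta+C\eta}{f_{\theta_n}}\Big)^a\le(1-H^2/2)^{2a}+C\eta^a\le1-|\vartheta-\theta_n|^2/C+C\eta^a.$$
By Markov's inequality, (A.8) has probability at most $\exp\{-n(|\vartheta-\theta_n|^2/C-C\eta^a)\}$.

Take $c=a\gamma/3$. If $\theta\notin\mathcal N_n(c)$, then $|\vartheta-\theta_n|\ge n^{-c}/2$, and the bound is at most $\exp(-n^{1-2c}/C)$ for large $n$. A union bound over the net completes the proof. ∎

**Proof of Theorem 1.** Existence follows from Lemma A.6(i), and $B\ne0$ follows from Lemma A.2. The convergence of $\mathbf Z_n$ follows from Lemma A.1 and Lyapunov's theorem.

*Part (c).* We may assume that $\gamma\le1/4$, and we take $c$ from Lemma A.6(ii). For later use, let $V$ be either $\mathbb R^4$ or a subspace $V_j$ at distance $O(n^{-1/2})$ from $\theta_n$. Let $\hat\theta$ maximize $\tilde L_n$ over $\Theta\cap V$. Put $x_n=\theta_n+\Delta_n$, and let $\pi_n$ be its $\|\cdot\|$-projection onto $\mathcal H\cap V$.

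We have $\pi_n-\theta_n=O_p(\epsilon_n)$, so $\pi_n\in\Theta\cap V\cap\mathcal N_n(c)$ with probability tending to one. By (A.5), $\tilde L_n(\pi_n)-\tilde L_n(\theta_n)=O_p(n\epsilon_n^2)=o_p(n^{1-\gamma})$. Lemma A.6(ii) then places $\hat\theta$ in $\mathcal N_n(c)$ as well.

The main term of (A.5) at $\theta=\theta_n+u$ is $(\|\Delta_n\|^2-\|\theta-x_n\|^2)/2$. By convexity of $\mathcal H\cap V$, we have $\|\hat\theta-x_n\|^2\ge\|\pi_n-x_n\|^2+\|\hat\theta-\pi_n\|^2$. Hence
$$0\le\frac2n\{\tilde L_n(\hat\theta)-\tilde L_n(\pi_n)\}\le-\|\hat\theta-\pi_n\|^2+o_p(1)\big(\epsilon_n^2+\|\hat\theta-\pi_n\|^2\big).$$
It follows that $\hat\theta=\pi_n+o_p(\epsilon_n)$, which is (c) when $V=\mathbb R^4$. It also follows that
$$2\Big\{\sup_{\Theta\cap V}\tilde L_n-\tilde L_n(\theta_n)\Big\}=n\|\Delta_n\|^2-n\,\mathrm{dist}^2(x_n,\mathcal H\cap V)+o_p(n\epsilon_n^2), \tag{A.9}$$
where distances are measured in $\|\cdot\|$.

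Taking $\theta_n=\theta_0$ in (c) gives the sufficiency in (a) and (b), and the limit law in (b). For necessity we argue along subsequences, in three cases.

*Case 1: $n\bar\Phi(b_n)\ge\eta>0$.* Then $b_n\le2\sqrt{\log n}$ for large $n$. By (A.4), with probability at least $1-e^{-\eta/2}$ some $X_i$ lies in $(b_n+1/\log n,\,3\sqrt{\log n}]$. For this observation, Lemma A.4 gives $z_\theta(y_i)>b_n$ for all $\theta\in\mathcal N_n(1/4)$. So $\tilde L_n=-\infty$ on that set, and the MALE lies outside it. The MALE is therefore not $\sqrt n$-consistent.

*Case 2: $n\bar\Phi(b_n)\to0$ and $\sqrt n\,\delta^2\to\infty$.* By Lemma A.5, uniformly over bounded $w$ with $\theta_0+w/\sqrt n\in\Omega$,
$$\frac{\tilde L_n(\theta_0+w/\sqrt n)-\tilde L_n(\theta_0)}{\sqrt n\,\delta^2}=\frac{w^T\beta(\theta_0)}{12}+o_p(1).$$
Given $w_0>0$, Lemma A.2 provides a multiple $w^*$ of $\mathbf e$ such that $w_4^*\ge0$ and $w^{*T}\beta(\theta_0)>w_0|\beta(\theta_0)|+1$. With probability tending to one, the point $\theta_0+w^*/\sqrt n\in\Theta$ has a larger value of $\tilde L_n$ than every point within $w_0/\sqrt n$ of $\theta_0$. Thus $\sqrt n|\hat\theta_{male,n}-\theta_0|\to\infty$ in probability. This completes the proof of (b).

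*Case 3: $n\bar\Phi(b_n)\to0$ and $\sqrt n\,\delta^2\to\lambda\in(0,\infty)$.* The limit is $\Pi_0(\mathbf Z+\lambda B)$. On $\{x_4>0\}$ it has the $N_4(\lambda B,I^{-1})$ density, whereas $\Pi_0\mathbf Z$ has the $N_4(0,I^{-1})$ density there. The two laws differ because $B\ne0$. This completes the proof of (a). ∎

**Proof of Theorem 2.** Let $\mathcal C=\mathbb R^4$ if $h_0>0$, and $\mathcal C=\mathcal H$ if $h_0=0$. We have $\sqrt n(x_n-\theta_0)\to W=\mathbf Z+d+\lambda B$ in distribution. Subtracting two instances of (A.9) gives
$$D_n^{(j)}\to\mathrm{dist}^2(W,\mathcal C\cap V_j)-\mathrm{dist}^2(W,\mathcal C)\quad\text{in distribution}.$$
If $h_0=0$, then $\mathrm{dist}^2(W,V_2)=W_4^2/I^{44}$ and $\mathrm{dist}^2(W,\mathcal C)=\min(W_4,0)^2/I^{44}$. This proves the second statement.

Now let $g_0=0$. The scores for $(\xi,g)$ are odd in $z$, and those for $(\omega,h)$ are even. So $I$ is block diagonal, and $W_3$ and $W_4$ are independent. The identity $\tau_{-g,h}(-z)=-\tau_{g,h}(z)$ shows that $r$ is even and $\partial_gr$ is odd, while $\partial_\xi r=0$. Hence $\beta_1=\beta_3=0$, and so $B_3=0$. The squared distances split over the two blocks, and the constraint $g=0$ adds $W_3^2/I^{33}$. This proves the first and third statements. ∎

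**Proof of Theorem 3.** Since $s\phi=-(v\phi)'$, the vector $\bar s_k(\theta)$ is the conditional mean of $s_\theta(Z)$ given $\mathsf Z_k<Z\le\mathsf Z_{k+1}$. Let $\bar s_\theta(z)$ be the corresponding step function, which has mean zero. On $[-b_n,b_n]$ we have $|s_\theta-\bar s_\theta|\le C\delta e^{C|z|}$. Uniformly on $\mathcal K$, therefore,
$$E|s_\theta(Z)-\bar s_\theta(Z)|^2\le C\delta^2+E\{|s_\theta(Z)|^21(|Z|>b_n)\}\to0. \tag{A.10}$$
Hence $J_n(\theta)\to I(\theta)$ uniformly on $\mathcal K$, and $J_n(\bar\theta_n)\to I$ in probability.

Put $w_k(\theta)=\bar s_k(\theta)-\bar s_{k-1}(\theta)$ for $1\le k\le K_n$. The functions $s$ and $\dot s$ are moderate, and $E(e^{CZ}\mid Z>b)\le e^{Cb}Ee^{C|Z|}$ for $b\ge0$. Consequently,
$$\sum_k\{|w_k(\theta)|+|\dot w_k(\theta)|\}\le Ce^{Cb_n}=n^{o(1)}. \tag{A.11}$$
Let $\hat F_n$ be the empirical distribution function of the data. Summation by parts gives
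$$\frac1n\sum_kN_k(\theta)\bar s_k(\theta)=-\sum_kw_k(\theta)\{\hat F_n(\mathsf Y_{k,\theta})-\Phi(\mathsf Z_k)\},\qquad \sum_kw_k(\theta)(\phi v_\theta)(\mathsf Z_k)^T=J_n(\theta).$$

Let $\alpha_n$ be the empirical process of the uniform variables $\Phi(X_i)$, so that $\hat F_n=F_{\theta_n}+n^{-1/2}\alpha_n\circ F_{\theta_n}$. We use $\|\alpha_n\|_\infty=O_p(1)$, and the oscillation bound of Stute (1982):
$$\sup_{|p-q|\le n^{-1/3}}|\alpha_n(p)-\alpha_n(q)|=O_p(n^{-1/6}\sqrt{\log n}).$$
Together with (A.3), this gives, uniformly in $k$ and in $\theta\in\Omega$ with $|\theta-\theta_n|\le Cn^{-1/2}$,
$$\hat F_n(\mathsf Y_{k,\theta})-\Phi(\mathsf Z_k)=n^{-1/2}\alpha_n\{\Phi(\mathsf Z_k)\}+(\phi v_\theta)(\mathsf Z_k)^T(\theta-\theta_n)+O_p(n^{-2/3}\sqrt{\log n}).$$
By (A.11), the remainder contributes $o_p(n^{-1/2})$ to the sum. So does the replacement of $w_k(\theta)$ by $w_k(\theta_n)$ in the term involving $\alpha_n$. Reversing the summation by parts in that term, we obtain
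$$\frac1n\sum_kN_k(\theta)\bar s_k(\theta)=\frac1n\sum_i\bar s_{\theta_n}(X_i)-J_n(\theta)(\theta-\theta_n)+o_p(n^{-1/2}),$$
with the same uniformity. By (A.10) and Chebyshev's inequality, $\bar s_{\theta_n}$ may be replaced by $s_{\theta_n}$. Inserting $\theta=\bar\theta_n$ in (4) now gives $\sqrt n(\theta_n^*-\theta_n)=\mathbf Z_n+o_p(1)$.

The limit of $\hat\theta_{os,n}$ follows by continuous mapping. The coverage probability tends to $1-\alpha$ along every convergent sequence in $\Omega$, and hence uniformly on compact sets. ∎
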